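# Limits of 2-Regularity Conditions for Multiobjective Problems with Inequality-Type Constraints: a Classification by Hölder Exponents and a Borsuk–Ulam Multiplier Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Necessary conditions for weak efficiency are studied that involve only the first derivatives of the objectives and the first two derivatives of the constraints at a point. The known condition based on 2-regularity is the strongest of this kind for $C^{2,1}$ constraints, but not for $C^3$ constraints. For $C^{1,\beta}$ objectives and $C^{3,\alpha}$ constraints, with the numbers of variables and constraints unrestricted, all implications between the strongest conditions are determined: two of them coincide exactly when they share $\beta$ and $\min\{\alpha,\beta\}$. For $\beta>1/2$, a multiplier rule is proved under a weakened form of 2-regularity, imposed on a symmetric set of critical directions of sufficiently large genus. The genus bound and the exponent $1/2$ are sharp. Finally, for polynomial problems, the set of directions needed to disprove weak efficiency from these derivatives can have arbitrarily large dimension.

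*Keywords:* Weak efficiency, 2-regularity, optimality conditions, Hölder classes, Borsuk–Ulam theorem

*Mathematics Subject Classification:* 90C29, 90C46, 55M20

## 1. Introduction

When several objectives are minimized together, candidate solutions are usually screened by a test on a few derivatives. Such a test is best possible if it rejects every point that those derivatives allow one to reject.

We consider the problem

$$\begin{array}{ll}\text{Min}& f(x)=(f_1(x),\dots,f_p(x)),\\ \text{s.t.}& x\in A=\{x\in\mathbb R^n: g_i(x)\le 0,\ i\in I\},\end{array}\qquad\text{(MOP)}$$

where $I=\{1,\dots,m\}$. The questions are local, so the point under study is $0$, with $f(0)=0$, and all constraints are active there. All functions are Fréchet differentiable, and the $g_i$ are twice Fréchet differentiable at $0$. We write

$$F_j=\nabla f_j(0),\qquad a_i=\nabla g_i(0),\qquad B_i=\nabla^2g_i(0),\qquad Q_i(x)=\tfrac12B_i[x,x],$$

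regard $F_j$ and $a_i$ as linear forms, and call $D=(F,a,B)$ the *data* of the problem. The relations $<$ and $\leqq$ between vectors are componentwise, and $|\cdot|$ is the Euclidean norm.

Without a constraint qualification, the Karush-Kuhn-Tucker (KKT) conditions may fail at a solution. Izmailov [7] treated such scalar problems by means of 2-regularity. Hernández-Jiménez, Rojas-Medar, Osuna-Gómez and Rufián-Lizana [5] extended his condition to weakly efficient solutions and identified the generalized convexity that makes it sufficient. Their necessary condition depends only on $D$, and it is checked one direction at a time.

For twice differentiable functions, best possible conditions are known. Gfrerer [3, 4] gave second-order conditions for scalar and vector problems, with results showing that in a precise sense second-order analysis can give no more. Pascoletti and Serafini [12] obtained conditions with this property for inequality constraints. For smoother functions, Avakov *et al.* [1] and Cartis *et al.* [2] gave further conditions, but these contain the third derivatives.

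Here we ask how far the condition of [5] can be improved when more derivatives exist but their values are not used. Let $\mathcal R(\beta,\alpha)$ be the set of data that occur at weakly efficient solutions with $f\in C^{1,\beta}$ and $g\in C^{3,\alpha}$, where $\alpha,\beta\in[0,1]$. Membership in this set is the strongest necessary condition on $D$ for that class. For each fixed $p$, with $n$ and $m$ unrestricted, we prove that

$$\mathcal R(\beta,\alpha)\subseteq\mathcal R(\beta',\alpha')\iff \beta'\le\beta\ \text{ and }\ \min\{\alpha',\beta'\}\le\min\{\alpha,\beta\}.$$

Each of these conditions is strictly stronger than that of [5]. The improvement stops at $\mathcal R(1,1)$, which is also the strongest condition for polynomial problems.

We also give an explicit improvement for $C^3$ constraints and $C^{1,\beta}$ objectives with $\beta>1/2$. It keeps the multiplier system of [5] and weakens 2-regularity. In exchange, it requires a symmetric set of critical directions whose genus is at least the dimension of an associated cone of multipliers, and it yields multipliers for some direction in that set. The unknown third derivatives are removed by the Borsuk–Ulam theorem. (Kawasaki [8] applied that theorem to nonlinear programming for a different purpose, the study of optimal-value functions.)

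Large sets of directions cannot be avoided. For each $d\ge2$ we exhibit data in $2d+p$ variables that occur at no weakly efficient solution of a polynomial problem. Any compact set of directions that contains a direction of improvement for all polynomial problems with these data has dimension at least $d-1$.

Section 2 recalls the condition of [5] and shows that it is the strongest one up to $C^{2,1}$ constraints. Section 3 reduces smooth problems to a normal form and lists cases in which no improvement exists. Section 4 proves the new multiplier rule. Section 5 contains the examples on sharpness and the lower bound on directions. Section 6 proves the classification, and Section 7 gives the conclusions.

## 2. Optimality conditions for non-regular problems with twice differentiable constraints

A *dominating point* is an $x\in A$ with $f(x)<0$. The origin is a *weakly efficient solution* if there are no dominating points, and a *local* one if some neighborhood of $0$ contains none.

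**Definition 2.1.** The data $D$ are *realizable* in a class of problems if some problem of the class has data $D$ and has $0$ as a local weakly efficient solution. We denote the set of realizable data by

- $\mathcal R_0$ for the class described in the Introduction;
- $\mathcal R(\beta,\alpha)$ for $f\in C^{1,\beta}$, $g\in C^{3,\alpha}$;
- $\mathcal R_{\rm pol}$ for polynomial $f$ and $g$.

Hölder conditions are understood locally, and $C^{k,0}=C^k$. The number $p\ge1$ is fixed, while $n$ and $m$ are arbitrary.

A condition on $D$ is necessary in a class exactly when all realizable data satisfy it. Thus realizability is the strongest necessary condition on $D$.

A local solution can be made global by adding to $f_1$ a suitable nonnegative $C^\infty$ function that vanishes near $0$. Necessary conditions for weakly efficient solutions therefore apply to local ones as well.

Following [5, 7], let $G=\{h: a_ih\le0,\ i\in I\}$, and for $h\in G$ put

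$$I_h=\{i\in I:a_ih=0\},\qquad H_h=\{y: a_iy+Q_i(h)\le0,\ i\in I_h\}.$$

Let $H=\{h\in G:H_h\ne\emptyset\}$. For $h\in H$, let $J_h$ be the set of $i\in I_h$ such that $a_iy+Q_i(h)=0$ for all $y\in H_h$. A direction $h\in G$ is *critical* if $Fh\leqq0$.

**Definition 2.2 ([7]).** The constraints are *2-regular* on $h\in H$ if there are $\xi,\eta\in\mathbb R^n$ with

$$a_i\xi\le0\quad(i\in I_h),\qquad a_i\eta+B_i[h,\xi]<0\quad(i\in J_h).$$

The generalized KKT system at $h\in H$ is

$$\begin{cases}\displaystyle\sum_{j=1}^p\nu_jF_j+\sum_{i\in I}\lambda_ia_i+\sum_{i\in J_h}\mu_iB_i[h,\cdot]=0,\\[2mm] \displaystyle\sum_{i\in J_h}\mu_ia_i=0,\qquad (\nu,\lambda,\mu)\geqq0,\quad\nu\ne0.\end{cases}\tag{M$_h$}$$

**Theorem 2.3 ([5, Theorem 4.6]).** *If $0$ is a weakly efficient solution, then $(\mathrm M_h)$ is solvable for every critical $h\in H$ on which the constraints are 2-regular.*

Let $\mathcal K$ be the set of data that satisfy the conclusion of this theorem.

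We call $h\in G$ *strict* if some $y$ satisfies $a_iy+Q_i(h)<0$ for all $i\in I_h$. In that case $J_h=\emptyset$, so the constraints are 2-regular on $h$.

We shall use the theorems of Farkas and Motzkin [9]. We also use Hoffman's bound [6]: the distance from $x$ to a nonempty polyhedron $\{x': Mx'\leqq b\}$ is at most $c\,|(Mx-b)_+|$, where $c$ depends only on $M$.

The next proposition is a version, for the condition $\mathcal K$, of the optimality results in [3, 12]. It is the starting point of our comparison.

**Proposition 2.4.** *The following are equivalent:*

a) *$D\in\mathcal K$;*

b) *no strict direction $h$ satisfies $Fh<0$;*

c) *$D$ is realizable with quadratic objectives and $C^{2,1}$ constraints;*

d) *$D\in\mathcal R_0$.*

**Proof.** a)⇒b). If $h$ is strict and $Fh<0$, then $(\mathrm M_h)$ gives $\sum\nu_jF_j+\sum\lambda_ia_i=0$. This is impossible, because the left side is negative at $h$.

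b)⇒c). Take

$$f_j(x)=F_jx+C|x|^2,\qquad g_i(x)=a_ix+Q_i(x)+C|x|^3.\tag{1}$$

Let $x$ be a dominating point with $|x|\le1$. Since $a_ix\le-Q_i(x)$, Hoffman's bound gives $h\in G$ with $|x-h|\le c_1|x|^2$. Hence

$$|Q_i(h)-Q_i(x)|\le c_2|x|^3,\qquad |F_jh-F_jx|\le c_2|x|^2,$$

where $c_1,c_2$ depend only on $D$. If $C>c_2$, then $Fh<0$ and, for $i\in I_h$,

$$a_i(x-h)+Q_i(h)\le(c_2-C)|x|^3<0.$$

This contradicts b).

The implication c)⇒d) is immediate, and d)⇒a) is Theorem 2.3. □

**Remark 2.5.** If $D\notin\mathcal K$, one direction disproves weak efficiency for all problems with data $D$. Indeed, take a strict $h$ with $Fh<0$ and a corresponding $y$. By Taylor's formula, $th+t^2y$ is a dominating point for all small $t>0$.

## 3. Description of the realizable data for smooth problems

We first show that smoothness of the constraints beyond $C^{3,\beta}$ has no effect when the objectives are $C^{1,\beta}$.

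**Lemma 3.1.** *Every $D\in\mathcal R(\beta,\beta)$ is realizable with $C^{1,\beta}$ objectives and polynomial constraints of degree at most three. If $\beta=1$, the objectives can be taken quadratic. Consequently,*

$$\mathcal R(\beta,\alpha)=\mathcal R(\beta,\min\{\alpha,\beta\}).$$

**Proof.** Let $(f,g)$ realize $D$, and let $T_i$ be the Taylor polynomial of $g_i$ of degree three. Near $0$ we have

$$f_j(x)\le F_jx+|x|\,\omega(|x|),\qquad g_i(x)\le T_i(x)+|x|^3\omega(|x|),$$

where $\omega$ is continuous and nondecreasing, and $\omega(0)=0$. If $\beta>0$ we take $\omega(t)=Ct^\beta$.

The function $\rho(x)=\int_0^{2|x|}\omega(t)\,dt$ is of class $C^{1,\beta}$, vanishes at $0$ together with its gradient, and satisfies $\rho(x)\ge|x|\omega(|x|)$. Put

$$\tilde f_j(x)=F_jx+\rho(x),\qquad \tilde g_i(x)=T_i(x)-|x|^2F_1x.$$

This problem has data $D$. If $x$ is near $0$ and $\tilde f(x)<0$, then $f(x)<0$. Also $-F_1x>\rho(x)$, which gives $g(x)\leqq\tilde g(x)$. So a dominating point of the new problem near $0$ would be a dominating point of the old one.

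For $\beta=1$ we have $\rho(x)=2C|x|^2$. □

**Corollary 3.2.** *We have $\mathcal R(1,1)=\mathcal R_{\rm pol}$. For fixed $n,m,p$ this set is semialgebraic.*

**Proof.** The equality follows from Lemma 3.1. That lemma also bounds the degrees, so realizability is a first-order formula over the reals and the Tarski–Seidenberg theorem applies. □

In several situations Theorem 2.3 cannot be improved even for polynomials. Let

$$\Lambda=\Big\{\mu\in\mathbb R^m_+:\sum_{i}\mu_ia_i=0\Big\},$$

and let $I_0$ be the union of the supports of the elements of $\Lambda$.

**Proposition 3.3.** *Let $D\in\mathcal K$. Then $D\in\mathcal R_{\rm pol}$ in each of the following cases:*

a) *the forms $F_j$ and $a_i$ have no common zero other than $0$;*

b) *$a_i=0$ for all $i\in I_0$;*

c) *$\dim\Lambda\le1$;*

d) *$n\le2$ or $m\le2$.*

**Proof.** Suppose first that $\sum\nu_jF_j+\sum\lambda_ia_i=0$ for some $(\nu,\lambda)\geqq0$ with $\nu\ne0$. Take $f_j=F_jx+C|x|^2$ and $g_i=a_ix+Q_i(x)$. For large $C$ the function $\sum\nu_jf_j+\sum\lambda_ig_i$ is nonnegative, so there are no dominating points.

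Otherwise Motzkin's theorem gives $\bar h\in G$ with $F\bar h<0$. By Farkas' theorem, $a_i$ vanishes identically on $G$ exactly when $i\in I_0$. After a small perturbation within $G$, we may assume that $a_i\bar h<0$ for $i\notin I_0$. Since $\bar h$ is not strict, $I_0\ne\emptyset$. Let

$$L=\{x:a_ix=0,\ i\in I_0\},$$

and let $\pi$ be the orthogonal projection onto $L$. Note that $\bar h\in L$.

a) Choose $c>0$ with $\sum|F_jx|+\sum|a_ix|\ge2c|x|$, and put $\ell=-\sum F_j-\sum a_i$. In (1), replace $C|x|^3$ by $(C/c)\,\ell(x)|x|^2$. A dominating point of the new problem satisfies $Fx<0$ and $a_ix\le O(|x|^2)$. Near $0$ it therefore satisfies $\ell(x)\ge c|x|$, and so it is a dominating point of (1). This was excluded in Proposition 2.4.

For b) and c) we take $f(x)=Fx$. For any polynomial constraints with data $D$, the feasible points close enough to $0$ satisfy $a_ix\le c_1|x|^2$. The positive dependence of the $a_i$, $i\in I_0$, then gives $|x-\pi x|\le c_2|x|^2$. Here $c_1,c_2$ depend only on $D$.

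We can therefore fix $C$, depending only on $D$, such that for each dominating point $x$ near $0$ the vector

$$h=\pi x+C|x|^2\bar h$$

satisfies $h\in G$, $I_h=I_0$ and $Fh<0$. By Proposition 2.4, $h$ is not strict. Motzkin's theorem then gives

$$\sum_i\mu_iQ_i(h)\ge0\quad\text{for some }\mu\in\Lambda\setminus\{0\}.\tag{2}$$

b) Here $\pi x=x$. Take $g_i=Q_i(x+C|x|^2\bar h)+|x|^4$ for $i\in I_0$, and $g_i=a_ix+Q_i(x)$ otherwise. A dominating point has $Q_i(h)<0$ for all $i\in I_0$, contrary to (2).

c) Let $\mu$ span $\Lambda$, and fix $i_0\in I_0$. Since $\mu$ is positive on $I_0$, it spans all linear relations among the $a_i$, $i\in I_0$. So the forms $a_i$, $i\in I_0\setminus\{i_0\}$, are independent and define $L$.

Choose a quadratic map $\psi:\mathbb R^n\to L^\perp$ with $a_i\psi(x)=Q_i(x)$ for these $i$. Put $\varphi(x)=x+\psi(x)+C|x|^2\bar h$, so that $h=\pi\varphi(x)$. Take $g_i=a_ix+Q_i(x)$ for $i\ne i_0$, and define $g_{i_0}$ by

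$$\sum_i\mu_ig_i(x)=\sum_i\mu_iQ_i(\varphi(x))+|x|^4.$$

These constraints have data $D$.

At a dominating point near $0$, let $\delta=-\sum\mu_ig_i(x)\ge0$. For $i\in I_0\setminus\{i_0\}$ we have $|a_i\varphi(x)|=|g_i(x)|\le\delta/\mu_i$. Hence $|\varphi(x)-h|\le c_3\delta$, and (2) yields

$$-\delta\ge-c_4|x|\delta+|x|^4.$$

This is impossible for small $x\ne0$.

d) If $m\le2$ and c) fails, then all $a_i$ vanish and b) holds. Next suppose that a) and b) both fail. Then $L$ is a proper subspace containing $\bar h$ and a nonzero vector annihilated by $F$. These two vectors are independent, so $n\ge3$. □

## 4. Necessary optimality conditions under weak 2-regularity

We relax Definition 2.2 by imposing its first group of inequalities only on $J_h$.

**Definition 4.1.** The constraints are *weakly 2-regular* on $h\in H$ if there are $\xi,\eta\in\mathbb R^n$ with

$$a_i\xi\le0,\qquad a_i\eta+B_i[h,\xi]<0\qquad(i\in J_h).$$

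Let $S\subset H\setminus\{0\}$ be nonempty, compact and symmetric, that is, $S=-S$. Its *Krasnosel'skii genus* $\operatorname{gen}S$ is the least $k$ for which there is a continuous odd map $S\to\mathbb R^k\setminus\{0\}$. The Borsuk–Ulam theorem [10] states that the unit sphere of $\mathbb R^d$ has genus $d$. We put

$$J_S=\bigcup_{h\in S}J_h,\qquad \Lambda_S=\Big\{\mu\in\mathbb R_+^{J_S}:\sum_{i\in J_S}\mu_ia_i=0\Big\}.$$

All these objects depend only on the data and on $S$.

**Theorem 4.2.** *Suppose that, for some cubic forms $K_i$,*

$$f(x)=Fx+o(|x|^{3/2}),\qquad g_i(x)=a_ix+Q_i(x)+K_i(x)+o(|x|^3).\tag{3}$$

*Let $S\subset H\setminus\{0\}$ be a nonempty compact symmetric set of critical directions. Assume that the constraints are weakly 2-regular on each element of $S$ and that*

$$\operatorname{gen}S\ge\dim\Lambda_S.\tag{4}$$

*Then there is $h\in S$ such that either $(\mathrm M_h)$ is solvable, or there are dominating points $x(t)=th+o(t)$ for all small $t>0$.*

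*In particular, if $0$ is a local weakly efficient solution, then $(\mathrm M_h)$ is solvable for some $h\in S$.*

The expansions (3) hold whenever $f\in C^{1,\beta}$ with $\beta>1/2$ and $g\in C^3$.

**Proof.** By symmetry, every $h\in S$ satisfies $Fh=0$ and $a_ih=0$ for all $i$. Hence $I_h=I$, $H_{-h}=H_h$ and $J_{-h}=J_h$.

*Step 1.* We construct a continuous even map $y:S\to\mathbb R^n$ such that

$$y(h)\in H_h,\qquad a_iy(h)+Q_i(h)<0\quad(i\notin J_h).\tag{5}$$

We average countably many selections, as in Michael [11].

Let $P_h$ be the metric projection onto $H_h$. The polyhedra $H_h$, $h\in S$, are nonempty and have the same matrix. By Hoffman's bound they vary continuously in the Hausdorff distance, so $h\mapsto P_h(u)$ is continuous for each $u$.

Take $R>\max_{h\in S}|P_h(0)|$ and a sequence $(u_k)_{k\ge1}$ dense in the open ball of radius $R$ about $0$. Put

$$y(h)=\sum_{k\ge1}2^{-k}P_h(u_k).$$

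Since $|P_h(u_k)|\le2R$, the series converges uniformly. Its sum is even in $h$ and lies in $H_h$.

Let $i\notin J_h$. The $i$th inequality is strict somewhere on the convex set $H_h$, and this set meets the open ball. So the inequality is strict at a point of $H_h$ inside the ball, and hence at some $P_h(u_k)$. This proves (5).

*Step 2.* The functions

$$w_i(h)=B_i[h,y(h)]+K_i(h)$$

are continuous and odd on $S$. We claim that some $h\in S$ satisfies

$$\sum_{i\in J_S}\mu_iw_i(h)\le0\quad\text{for all }\mu\in\Lambda_S.\tag{6}$$

This is clear if $\Lambda_S=\{0\}$. Otherwise let $W$ be the span of $\Lambda_S$, and let $W_0=\{\mu\in W:\sum\mu_i=0\}$. By (4),

$$\dim W_0=\dim\Lambda_S-1<\operatorname{gen}S.$$

Assign to $h$ the functional $\mu\mapsto\sum\mu_iw_i(h)$ on $W_0$. This is a continuous odd map $S\to W_0^*$, so it vanishes at some $h$. For that $h$ there is a number $c$ with

$$\sum\mu_iw_i(h)=c\sum\mu_i\quad\text{for all }\mu\in W.$$

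Replacing $h$ by $-h$ if necessary, we obtain $c\le0$, which gives (6).

Fix this $h$. By Farkas' theorem there is $z$ with $a_iz+w_i(h)\le0$ for all $i\in J_S$.

*Step 3.* Take $\xi,\eta$ from Definition 4.1, and put $\bar y=y(h)+\delta\xi$ and $\bar z=z+\delta\eta$. For small $\delta>0$,

$$\begin{aligned}&a_i\bar y+Q_i(h)<0 &&(i\notin J_h),\\ &a_i\bar y+Q_i(h)\le0,\qquad b_i:=a_i\bar z+B_i[h,\bar y]+K_i(h)<0&&(i\in J_h).\end{aligned}\tag{7}$$

Suppose that $(\mathrm M_h)$ has no solution. By Motzkin's theorem there are $u,v$ with

$$Fu<0,\qquad a_iu\le0\quad(i\in I),\qquad a_iv+B_i[h,u]\le0\quad(i\in J_h).\tag{8}$$

Multiplying $(u,v)$ by a small positive number, we may assume that $b_i+Q_i(u)<0$ for $i\in J_h$. Consider the arc

$$x(t)=th+t^{3/2}u+t^2\bar y+t^{5/2}v+t^3\bar z.$$

By (3),

$$\begin{aligned}g_i(x(t))={}&t^{3/2}a_iu+t^2\big(a_i\bar y+Q_i(h)\big)+t^{5/2}\big(a_iv+B_i[h,u]\big)\\&+t^3\big(b_i+Q_i(u)\big)+o(t^3).\end{aligned}$$

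For $i\in J_h$, the first three terms are nonpositive by (7) and (8), and the coefficient of $t^3$ is negative. For $i\notin J_h$, the first term is nonpositive and the coefficient of $t^2$ is negative. So $x(t)$ is feasible for small $t>0$. Finally,

$$f(x(t))=t^{3/2}Fu+o(t^{3/2})<0.\qquad\square$$

**Remark 4.3.** If $\dim\Lambda_S=1$, one may take $S=\{h,-h\}$. Step 2 then reduces to the classical sign change which shows that, at an unconstrained minimum, the cubic term vanishes on the kernel of the Hessian. Theorem 5.5 below shows that finite sets of directions are not enough in general.

## 5. Examples

We first show that Theorem 4.2 rejects data accepted by Theorem 2.3, and that (4) is sharp for every value of the genus.

**Example 5.1.** Let $d,k\ge1$ and $x=(z,y,\tau)\in\mathbb R^d\times\mathbb R^d\times\mathbb R^p$. Let $E(d,k)$ be the data of the problem with $f(x)=\tau$ and the constraints

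$$\pm y_l-|z|^2\le0\quad(l=1,\dots,d),\qquad g_i(x)=\langle y,z\rangle\le0\quad(i=1,\dots,k).$$

In another problem with these data, $g_1,\dots,g_k$ agree up to second order but may differ at third order.

Here $G=\{y=0\}$. Since $a_1=0$ and $Q_1$ vanishes on $G$, no direction is strict. So $E(d,k)\in\mathcal K$.

Let $S=\{(z,0,0):|z|=1\}$. For $h=(z,0,0)\in S$, the set $H_h$ is given by $|y_l|\le1$ for all $l$, and $J_h=\{1,\dots,k\}$. Thus

$$\operatorname{gen}S=d,\qquad\dim\Lambda_S=k.$$

The vectors $\xi=(0,-z,0)$ and $\eta=0$ show that the constraints are weakly 2-regular on $h$. The $\tau$-components of $(\mathrm M_h)$ force $\nu=0$, so this system has no solution.

*If $k\le d$*, Theorem 4.2 shows that $0$ is not a local weakly efficient solution of any problem that has these data and satisfies (3).

*If $k=d+1$*, choose linear forms $\ell_1,\dots,\ell_{d+1}$ on $\mathbb R^d$ with $\max_i\ell_i(z)\ge\sqrt d\,|z|$. The vertices of a large simplex centered at $0$ provide such forms. Replace $g_i$ by

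$$\langle y,z\rangle+\ell_i(z)|z|^2+|x|^4.$$

The other constraints give $|\langle y,z\rangle|\le\sqrt d\,|z|^3$, so $0$ is the only feasible point. Hence Theorem 4.2 fails, even for polynomials, if (4) is relaxed by one. □

The two expansions in (3) are needed as well.

**Example 5.2.** Let $d=k=1$ and $S=\{(\pm1,0,0)\}$, and keep the constraints $\pm y-z^2\le0$.

1. Take $f=\tau$ and $g_1=yz+2|x|^3$. Then $0$ is the only feasible point. So the expansion of $g$ in (3) cannot be replaced by $g\in C^{2,1}$.
2. Take $g_1=yz+\tau_1^2$ and $f_j=\tau_j+|z|^{3/2}$. Feasible points satisfy $\tau_1^2\le|z|^3$, so $f_1\ge0$ on $A$. So $o(|x|^{3/2})$ cannot be replaced by $O(|x|^{3/2})$, even for $f\in C^{1,1/2}$ and quadratic constraints.

In both cases, the other hypotheses of Theorem 4.2 hold and $(\mathrm M_h)$ has no solution for $h\in S$, exactly as in Example 5.1. □

Theorem 2.3 can be improved for $C^3$ constraints without any extra assumption on the objectives.

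**Example 5.3.** We show that $E(1,1)\notin\mathcal R(0,0)$. Consider any problem with these data and $C^3$ constraints, and let $K_1$ be the cubic term of $g_1$.

Choose $\sigma=\pm1$ with $K_1(\sigma,0,0)\le0$. Then choose $\varepsilon>0$ so small that $h=(\sigma,0,-\varepsilon,\dots,-\varepsilon)$ satisfies $K_1(h)<1/2$. Along

$$x(t)=th-\tfrac12\sigma t^2(0,1,0),$$

we have $g_1=(K_1(h)-\frac12)t^3+o(t^3)$. The other two constraints are at most $-t^2/2+O(t^3)$, and $f_j=-\varepsilon t+o(t)$. So $x(t)$ is a dominating point for small $t>0$.

For $p=1$ this example has $n=m=3$. By Proposition 3.3, neither number can be lowered. □

We now measure how many directions an argument based on the data has to consider.

**Definition 5.4.** A compact set $\Sigma$ of unit vectors is a *test set* for $D$ if every polynomial problem with data $D$ has dominating points $x_k\to0$ such that $x_k/|x_k|$ converges to an element of $\Sigma$.

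A test set exists exactly when $D\notin\mathcal R_{\rm pol}$, since one may then take the whole sphere. By Remark 2.5, all data rejected by Theorem 2.3 have a test set with one element.

**Theorem 5.5.** *Let $d\ge2$. The data $E(d,d)$, with $2d+p$ variables and $3d$ constraints, have a $(d-1)$-dimensional sphere as a test set. Every test set for these data has positive $(d-1)$-dimensional Hausdorff measure.*

**Proof.** The first statement follows from Theorem 4.2 and Example 5.1.

Let $\Sigma$ be a compact set of unit vectors whose $(d-1)$-dimensional Hausdorff measure is zero. Choose linear forms $\ell_1,\dots,\ell_{d-1}$ on $\mathbb R^n$ independently and uniformly from the unit ball.

Suppose that $U\subset\Sigma$ has diameter $\delta$, and fix $u\in U$. If the forms have a common zero in $U$, then $|\ell_i(u)|\le\delta$ for all $i$. This event has probability at most $(c\delta)^{d-1}$, with $c$ depending only on $n$. The set $\Sigma$ has countable covers for which the sum of the numbers $\delta^{d-1}$ is arbitrarily small. Hence some choice of the forms has no common zero in $\Sigma$.

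Put $\ell_d=-(\ell_1+\dots+\ell_{d-1})$. Then $\max_i\ell_i>0$ on $\Sigma$, and after scaling we may assume that $\max_i\ell_i>\sqrt d$ on $\Sigma$. In Example 5.1, replace $g_i$ by

$$\langle y,z\rangle+\ell_i(x)|x|^2\qquad(i=1,\dots,d).$$

The data are unchanged. Every feasible $x\ne0$ satisfies $|\langle y,z\rangle|\le\sqrt d\,|x|^3$, and therefore $\max_i\ell_i(x/|x|)\le\sqrt d$. No limit of such directions lies in $\Sigma$. □

**Remark 5.6.** These effects also occur when Theorem 2.3 has a direction to which it applies. In Example 5.1, add a variable $\zeta$ and the constraint $\zeta\le0$, and add the term $\zeta\tau_1$ to $g_1,\dots,g_k$.

Strict directions now have $\tau_1>0$, so the data remain in $\mathcal K$. The direction with $|z|=1$, $y=0$, $\tau=0$ and $\zeta=-1$ is critical. The constraints are 2-regular on it, with $\eta=0$ and with $\xi$ the unit vector of the $\tau_1$-axis.

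The arguments of Example 5.1 and Theorem 5.5 still apply, with $\zeta=0$ on $S$. The polynomial problems constructed there have $\zeta\tau_1\ge0$ at every dominating point, so their estimates remain valid at those points.

## 6. Classification of the strongest necessary conditions by smoothness

To separate the sets $\mathcal R(\beta,\alpha)$, we construct data whose realizability changes at a prescribed exponent. We use the standard device of producing high powers of a variable through a chain of quadratic relations.

Fix integers $0\le l<r$, and put

$$N=2r,\qquad\chi=\frac1{2r-l}.$$

Note that $l\chi<1$. The variables are $x=(z_0,\dots,z_N,y,\tau)$, with $y\in\mathbb R$ and $\tau\in\mathbb R^p$. Define

$$\begin{aligned}q_j&=z_0z_{j+1}-z_1z_j\qquad(1\le j<N),\\ q_0&=z_r^2+yz_l-\sum_{j=1}^{N-1}q_j,\\ q_\pm&=\pm y-z_0^2.\end{aligned}\tag{9}$$

The first lemma confines the solutions of $q\leqq0$ to a thin region.

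**Lemma 6.1.** *Let $q(x)\leqq0$, $|x|\le1/4$ and $t=|z_0|>0$. Then*

$$|z_j|\le10\,t^{1+j\chi}\qquad(0\le j\le2r-l).$$

**Proof.** Put $u_j=z_j/z_0$, $s=u_1$ and $E=\sum_{j=1}^{N-1}|u_{j+1}-su_j|$. We have $q_j\le0$ and $|y|\le t^2$. Dividing $q_0\le0$ by $t^2$, we obtain

$$u_r^2+E\le|z_l|=t|u_l|\le\tfrac14.\tag{10}$$

If $|s|\ge1$, then $|u_{j+1}|\ge|u_j|-|u_{j+1}-su_j|$ for each $j$. This gives $|u_r|\ge1-E\ge3/4$, contrary to (10). So $|s|<1$, and by induction $|u_j-s^j|\le E$ for all $j$.

In particular $|u_l|\le|s|^l+t|u_l|$. Hence $|u_l|\le2|s|^l$ and $E\le2t$. By (10),

$$|s|^r\le|u_r|+E\le2\sqrt{t|u_l|}.$$

Thus $s^{2r}\le8t|s|^l$, and so $|s|\le(8t)^\chi$. If $j\chi\le1$, it follows that

$$|u_j|\le(8t)^{j\chi}+2t\le10\,t^{j\chi}.\qquad\square$$

The second lemma produces feasible points in the presence of arbitrary cubic terms. Write $\bar x(s)=(1,s,\dots,s^N,0,0)$.

**Lemma 6.2.** *For each index $i$ in (9), let*

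$$g_i=q_i+K_i+o(|x|^{3+l\chi}),$$

*where $K_i$ is a cubic form. Put $K=K_0+K_1+\dots+K_{N-1}$. For small $t>0$, let $\sigma=\sigma(t)\in\{1,-1\}$ and $s=s(t)$ satisfy*

$$|s|=(t/16)^\chi,\qquad\limsup_{t\to0^+}\ t^{-l\chi}\,\sigma K(\bar x(s))\le0.\tag{11}$$

*Let $\gamma>l\chi$. Then for all small $t>0$ there is a feasible point with*

$$z_j=\sigma ts^j+O(t^2),\qquad y=O(t^2),\qquad\tau_1=\dots=\tau_p=-t^{1+\gamma}.$$

**Proof.** Write $\bar x=\bar x(s)$ and $\Delta=t^3|s|^l$. Then $\Delta$ is a positive constant times $t^{3+l\chi}$. Define $u_0=1$, $u_1=s$ and

$$u_{j+1}=su_j-\sigma tK_j(\bar x)-\frac{t|s|^l}{8N}\qquad(1\le j<N).$$

Then $u_j=s^j+O(t)$. Take $\tau$ as in the statement, and put

$$z_j=\sigma tu_j,\qquad y=-\tfrac12t^2\operatorname{sign}(\sigma s^l).$$

The resulting point is $x=\sigma t\bar x+O(t^2)+O(t^{1+\gamma})$. Since $l\chi<\min\{1,\gamma\}$,

$$g_i(x)=q_i(x)+\sigma t^3K_i(\bar x)+o(\Delta).$$

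For $1\le j<N$ we have $q_j(x)=-\sigma t^3K_j(\bar x)-\Delta/(8N)$. Hence

$$g_j(x)=-\frac{\Delta}{8N}+o(\Delta)<0.$$

Since $|s|^{2r-l}=t/16$, we also have

$$z_r^2\le2t^2s^{2r}+O(t^4)=\frac\Delta8+o(\Delta),\qquad yz_l=-\frac\Delta2+o(\Delta).$$

Therefore

$$g_0(x)\le\Big(\frac18-\frac12+\frac18\Big)\Delta+\sigma t^3K(\bar x)+o(\Delta),$$

which is negative for small $t$ by (11). Finally, $g_\pm(x)\le-t^2/2+O(t^3)<0$. □

**Proposition 6.3.** *For every rational $\theta\in(0,1)$ there are data $D$ such that*

$$D\in\mathcal R(\beta,\alpha)\iff\min\{\alpha,\beta\}\le\theta.$$

**Proof.** Write $\theta=a/b$ with integers $0<a<b$. Take $l=2a$ and $r=a+b$, so that $l<r$ and $l\chi=\theta$. Let $D$ be the data of the objective $f=\tau$ and the constraints (9).

Replace $q_0$ by the $C^{3,\theta}$ function $q_0+11|x|^{3+\theta}$. A feasible point with $|x|\le1/4$ satisfies $q(x)\leqq0$ and

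$$11|x|^{3+\theta}\le-yz_l\le z_0^2|z_l|\le10|x|^{3+\theta}.$$

The last step is trivial if $z_0=0$, and follows from Lemma 6.1 otherwise. So $x=0$, and $D\in\mathcal R(1,\theta)$. By Lemma 3.1 we also have $D\in\mathcal R(\theta,\theta)=\mathcal R(\theta,1)$. This covers all cases with $\min\{\alpha,\beta\}\le\theta$.

Conversely, let $\alpha,\beta>\theta$, and let $f\in C^{1,\beta}$ and $g\in C^{3,\alpha}$ have data $D$. Take $s=(t/16)^\chi$, and for each $t$ choose $\sigma$ with $\sigma K(\bar x(s))\le0$. Apply Lemma 6.2 with $\theta<\gamma<\beta$. The feasible points obtained tend to $0$, and for small $t$ they satisfy

$$f_j(x)=-t^{1+\gamma}+O(t^{1+\beta})<0.\qquad\square$$

**Proposition 6.4.** *Let $\theta=k/(2r)$, where $k$ is odd and $0<k<2r$. There are data $D$ such that*

$$D\in\mathcal R(\beta,\alpha)\iff\beta\le\theta.$$

**Proof.** Take $l=0$, so that $k\chi=\theta$. Let $D$ be the data of the objective $(z_k,\tau_2,\dots,\tau_p)$ and the constraints (9).

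Replace $q_0$ by $q_0+|x|^4$, and replace the first objective by the $C^{1,\theta}$ function $f_1=z_k+10|x|^{1+\theta}$. A feasible $x\ne0$ satisfies $|x|^4\le-yz_0$, so $z_0\neq0$. If also $|x|\le1/4$, Lemma 6.1 gives $f_1(x)\ge0$. Hence $D\in\mathcal R(\theta,1)$, which covers all cases with $\beta\le\theta$.

Conversely, let $\beta>\theta$, and let $f\in C^{1,\beta}$ and $g\in C^3$ have data $D$. Choose a constant sign $\sigma$ with $\sigma K(\bar x(0))\le0$, and put $s=-\sigma(t/16)^\chi$. Since $l=0$, condition (11) holds by continuity.

Apply Lemma 6.2 with $\gamma=\theta$. As $k$ is odd, $\sigma s^k=-(t/16)^\theta$. Therefore, for small $t$,

$$f_1(x)=-16^{-\theta}t^{1+\theta}+O(t^{1+\beta})<0,\qquad f_j(x)=-t^{1+\theta}+O(t^{1+\beta})<0\quad(j\ge2).\qquad\square$$

We can now prove the classification.

**Theorem 6.5.** *Fix $p\ge1$, and let $n$ and $m$ be unrestricted. For all $\alpha,\beta,\alpha',\beta'\in[0,1]$,*

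$$\mathcal R_{\rm pol}=\mathcal R(1,1)\subseteq\mathcal R(\beta,\alpha)\subseteq\mathcal R(0,0)\subsetneq\mathcal R_0=\mathcal K.$$

*Moreover, $\mathcal R(\beta,\alpha)\subseteq\mathcal R(\beta',\alpha')$ if and only if*

$$\beta'\le\beta\quad\text{and}\quad\min\{\alpha',\beta'\}\le\min\{\alpha,\beta\}.\tag{12}$$

**Proof.** The two equalities are Corollary 3.2 and Proposition 2.4. The inclusions come from inclusions between function classes, and the last one is strict by Examples 5.1 and 5.3.

If (12) holds, Lemma 3.1 gives

$$\mathcal R(\beta,\alpha)=\mathcal R(\beta,\min\{\alpha,\beta\})\subseteq\mathcal R(\beta',\min\{\alpha',\beta'\})=\mathcal R(\beta',\alpha').$$

Suppose that $\beta<\beta'$. The exponents in Proposition 6.4 are dense in $(0,1)$, so one of them lies strictly between $\beta$ and $\beta'$. The corresponding data belong to $\mathcal R(\beta,\alpha)$ and not to $\mathcal R(\beta',\alpha')$.

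If instead $\min\{\alpha,\beta\}<\min\{\alpha',\beta'\}$, apply Proposition 6.3 with a rational $\theta$ strictly between these two numbers. □

**Remark 6.6.** The $C^{3,\theta}$ realization in Proposition 6.3 has linear objectives. The strict dependence on $\alpha$ therefore persists for smooth objectives when their Hessians are included in the data.

More precisely, let $0\le\alpha<\alpha'\le1$. No necessary condition on the first and second derivatives at the point that is valid for $C^{3,\alpha}$ constraints can be the strongest one for $C^{3,\alpha'}$ constraints. This applies in particular to the second-order conditions of [3, 4, 12].

## 7. Conclusions

For conditions that use only the gradients of the objectives and the gradients and Hessians of the constraints at the point, the situation is as follows.

- The necessary condition of [5] is the strongest one for $C^{2,1}$ constraints. It remains the strongest for polynomial problems in the cases of Proposition 3.3, in particular when $n\le2$ or $m\le2$.
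- For $C^{1,\beta}$ objectives and $C^{3,\alpha}$ constraints, with $n$ and $m$ unrestricted, it can be strictly improved. The distinct strongest conditions are indexed by the triangle $0\le\alpha\le\beta\le1$. Smoothness beyond the corner $(1,1)$ gives nothing more.
- For $\beta>1/2$ and $C^3$ constraints, the multiplier system of [5] remains necessary, at some direction of a compact symmetric set of critical directions, under weak 2-regularity and the genus bound (4). The bound and the exponent are sharp.
- A single direction suffices to disprove weak efficiency whenever the condition of [5] fails. For polynomial problems, the directions needed can form a set of arbitrarily large dimension.

Theorem 6.5 determines the order relations among the sets $\mathcal R(\beta,\alpha)$. It does not describe these sets by multipliers, and Theorem 4.2 is only a necessary condition. An explicit description of the semialgebraic set $\mathcal R_{\rm pol}$ is left open.
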